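\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Model-Free Safety of Underactuated Second-Order Systems under a Spanning Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to keep the position of a second-order control-affine system in a compact safe set when the drift and the input matrix are unknown and there may be fewer inputs than degrees of freedom. The state is measured exactly and the input is unconstrained. Our controller learns from short experiments in which a pulse is applied and then reversed. It recovers the safety guarantee of Verginis, Djeumou, and Topcu without an estimate of the input matrix, and it covers underactuated systems that their main theorem excludes. For systems of mechanical type that satisfy a spanning condition on the input directions and their symmetric products, one controller ensures safety and bounded signals from every interior position and every velocity. It needs no model, no bounds on the dynamics, and no system-specific certificate. For injective input matrices, the spanning condition is necessary, up to arbitrarily small perturbations, for safety in all small balls, even when the model is known. It can hold with about $\sqrt{2n}$ inputs for $n$ degrees of freedom.
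\end{abstract}

\section{Introduction}\label{sec:intro}

A controller that must protect a system with unknown dynamics cannot wait for a model. It has one trajectory to learn from, and every experiment carries a risk. The difficulty is greatest for underactuated systems, which can move toward the unsafe region in directions that no input opposes directly.

The systems studied here have the form
\begin{equation}\label{eq:sys}
\dot q=v,\qquad \dot v=f(q,v)+g(q,v)u,
\end{equation}
with $q\in\mathbb R^n$, $u\in\mathbb R^m$, and unknown $f$ and $g$. The goal is to confine $q$ to a compact set. Verginis, Djeumou, and Topcu \cite{VDT} estimate $g$ from acceleration data and known Lipschitz constants. Their main result \cite[Thm.~2]{VDT} gives safety if the estimate is accurate enough and does not annihilate the gradient of a velocity barrier. The accuracy is a hypothesis that the controller does not enforce. Moreover, when $g$ depends only on $q$, the two hypotheses force $g$ to have rank $n$ (Section~\ref{sec:recover}). This excludes underactuated mechanical systems, including the aerial vehicle simulated in \cite{VDT}.

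We remove both restrictions. The idea is that a fast pulse changes the velocity while barely moving the position, and that the opposite pulse undoes it. The controller can therefore visit a distant velocity, let the drift act there briefly, and come back, all without a model. The contributions are the following.
\begin{enumerate}
\item We prove safety and boundedness under a barrier condition weaker than the usual strict one (Theorem~\ref{th:main}). The condition is needed on one level set if local bounds on the dynamics are known, and on all high level sets if the dynamics are only known to grow polynomially in $v$. Under the hypotheses of \cite[Thm.~2]{VDT}, neither bounds nor growth conditions are needed, and the estimate of $g$ can be discarded (Corollary~\ref{cor:VDT}).
\item Suppose that the system is of mechanical type, meaning that $g=g(q)$ and $f$ is asymptotically homogeneous of degree two in $v$. Then one explicit barrier, and hence one controller, serves all systems that satisfy a spanning condition (Theorem~\ref{th:mech}). The vehicle of \cite{VDT} is among them.
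\item The spanning condition is open. If it fails at a point where $g$ is injective, then an arbitrarily small perturbation of $g$ makes confinement near that point impossible for some initial velocity (Theorem~\ref{th:conv}). For drifts with a quadratic leading part, the largest $n$ that the condition allows is $m(m+3)/2-1$ (Corollary~\ref{cor:count}).
\item For mechanical systems with injective $g$, confinement to a ball of small radius $r$ from an unactuated initial velocity requires inputs of order $r^{-2}$. A model-free rule with one sufficiently large tuning integer attains this order if the spanning condition holds and the leading part of the drift is even (Theorem~\ref{th:effort}).
\end{enumerate}
As in \cite{VDT}, the state is measured continuously and exactly, and no bound is imposed on the input in advance.

\textbf{Related Work:}
Recent on-the-fly methods start from a control barrier function \cite{Ames} that is valid for the unknown system. Capone et al.\ \cite{Capone} then obtain safety with high probability, given known bounds in a kernel norm. Mesbah and Verginis \cite{MV} obtain a deterministic guarantee without derivative data, given Lipschitz constants and a barrier that is valid for a whole learned differential inclusion. Both allow underactuation, but leave the user to find such a barrier without a model. Funnel control \cite{BIR} and the model-free barriers of \cite{Lanza} need no certificate, but use as many inputs as constrained outputs, together with a high-gain or definiteness property. The extension in \cite[Sec.~V]{VDT} retains the accuracy hypothesis and adds assumptions on barriers generated online. Constructive safety designs for underactuated systems, such as \cite{deSa}, use the model. To our knowledge, no earlier result gives the guarantee of Theorem~\ref{th:mech}.

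Several ingredients are classical. Conjugating the drift by the flow of an input field is a step in the Lie saturation of Jurdjevic and Kupka \cite{JK}. Oscillatory inputs generate symmetric products \cite{Bullo}, and Suttner \cite{Suttner} uses this for extremum seeking. Our spanning condition is the first-level cone condition under which Barbero-Li\~n\'an and Sigalotti \cite{BS10,BS15} prove finite-horizon approximate tracking with a known model. The related dichotomy between definite and indefinite forms appears in the controllability results of Bullo and Lewis \cite{BL}. Searching a dense family of controllers and switching on failure go back to \cite{Mar,FB}, and the win-stay, lose-shift rule to \cite{Robbins}. Our contribution is to find and use these motions on an unknown system, over an infinite horizon, without ever violating the constraint.

Section~\ref{sec:pf} states the problem and Section~\ref{sec:probe} analyzes a single experiment. Section~\ref{sec:design} contains the controller and its guarantees. Section~\ref{sec:limits} treats necessity and control effort, Section~\ref{sec:ex} works out an example, and Section~\ref{sec:concl} concludes.

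\section{Problem Formulation}\label{sec:pf}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced norms. The sets $\mathcal B(x,r)$ and $\bar{\mathcal B}(x,r)$ are the open and closed balls of radius $r$ about $x$. The derivative of a map $\varphi$ is $D\varphi$, and $D\varphi(q)[v]$ is its value in the direction $v$.

\subsection{Problem Setup}
Let $x=(q,v)$ and write \eqref{eq:sys} as
\[
\dot x=F(x)+G(x)u,\qquad
F\coloneqq\begin{bmatrix}v\\ f\end{bmatrix},\quad
G\coloneqq\begin{bmatrix}0\\ g\end{bmatrix}.
\]
Throughout, $f:\mathbb R^{2n}\to\mathbb R^n$ is continuous and $g:\mathbb R^{2n}\to\mathbb R^{n\times m}$ is $C^1$. If solutions are not unique, our statements apply to all of them. A known $C^1$ function $h:\mathbb R^n\to\mathbb R$ defines
\[
\mathcal C\coloneqq\{q:h(q)\ge0\},\qquad
\mathcal X\coloneqq\{(q,v):h(q)>0\}.
\]
A continuous nominal feedback $u_{\rm n}(x)$ is given, to be used when no intervention is needed.

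\begin{problem}\label{prob}
Given $x(0)\in\mathcal X$, find a causal feedback that does not use $f$ or $g$, under which the solution exists for all $t\ge0$, the state stays in a compact subset of $\mathcal X$, and the input is bounded.
\end{problem}

The following assumption combines Assumptions 1 and 3 of \cite{VDT}.

\begin{assumption}\label{as:set}
The set $\mathcal C$ is compact, and there are $\nu_h,\varepsilon_h>0$ such that $\|\nabla h(q)\|\ge\varepsilon_h$ whenever $0<h(q)\le\nu_h$.
\end{assumption}

The next assumption is used only from Section~\ref{sec:mech} on.

\begin{assumption}[Mechanical type]\label{as:mech}
The matrix $g$ depends only on $q$, and the limit
$f_\infty(q,v)\coloneqq\lim_{s\to\infty}s^{-2}f(q,sv)$
exists locally uniformly in $(q,v)$.
\end{assumption}

In that case $f_\infty$ is continuous and positively homogeneous of degree two in $v$. Also, $f=f_\infty+o(\|v\|^2)$ as $\|v\|\to\infty$, uniformly for bounded $q$. Euler--Lagrange systems with potential forces and linear or quadratic drag are of this type. The function $f_\infty$ is not known to the controller.

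\section{On-the-fly Probing of the Dynamics}\label{sec:probe}

A \emph{trial} starts at a state $x^-=(q^-,v^-)$. It is specified by a pair $(a,w)\in\mathbb R^m\times\mathbb R^m$, numbers $\tau,\delta\in(0,1]$, and a speed $R>\|v^-\|$. It has three phases.
\begin{enumerate}
\item \emph{Pulse.} Apply $u=a/\tau^2$ until time $\tau^2$ has elapsed or $\|v\|=R$, whichever comes first. Denote the duration by $\bar s\tau^2$. If $a=0$, skip this phase and set $\bar s=0$.
\item \emph{Hold.} Apply $u=w$ for time $\tau$.
\item \emph{Return.} Apply $u=-a/\tau^2$ for time $\bar s\tau^2$.
\end{enumerate}
The trial is stopped with an \emph{alarm} as soon as $\|q-q^-\|=\delta$ or $\|v\|=R+1$. If $a=0$, it is also stopped with an alarm as soon as $\|x-x^-\|=\delta$. The state at which the trial ends, for whatever reason, is denoted by $x^+$. A completed trial raises an alarm if $\|x^+-x^-\|\ge\delta$.

Thus a trial never moves the position by more than $\delta$, whatever the dynamics. We first show that no alarm occurs if $\tau$ is small relative to bounds on the dynamics. Call $L\ge1$ \emph{valid for $R$} if $\|F\|$, $\|G\|$, and the Lipschitz constant of $G$ are at most $L$ on $\mathcal C\times\bar{\mathcal B}(0,R+1)$.

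\begin{lemma}\label{lem:return}
Let $L$ be valid for $R$, let $k\ge1$ and $\|a\|,\|w\|\le k$, and let $\bar{\mathcal B}(q^-,\delta)\subset\mathcal C$. If $\delta\ge5kLe^{kL}\tau$, then the trial raises no alarm.
\end{lemma}
\begin{proof}
Until the trial ends, the state lies in $\mathcal C\times\bar{\mathcal B}(0,R+1)$. The trial lasts at most $3\tau$, so $\|q-q^-\|\le3L\tau<\delta$.

Let $y(s)$, $s\in[0,\bar s]$, be the state at time $s\tau^2$ of the pulse. Its velocity component has norm at most $R$. During the hold,
\[
\|x-y(\bar s)\|\le 2kL\tau<\delta .
\]
Let $z(s)$ be the state at time $s\tau^2$ of the return, and put $e(s)\coloneqq z(s)-y(\bar s-s)$. Since $y'=G(y)a+\tau^2F(y)$ and $z'=-G(z)a+\tau^2F(z)$, we have $\|e'\|\le kL\|e\|+2L\tau^2$. By Gronwall's inequality,
\[
\|e(s)\|\le(2kL\tau+2L\tau^2)e^{kL}<\delta .
\]
Hence $\|v\|<R+1$ throughout, the trial is completed, and $\|x^+-x^-\|=\|e(\bar s)\|<\delta$.
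\end{proof}

Next we compute the net effect of a trial. Let $\Phi_a$ be the time-one map of $x'=G(x)a$, and let $\mathcal D_a$ be its domain. This map is a $C^1$ diffeomorphism onto $\mathcal D_{-a}$, with inverse $\Phi_{-a}$. For $x\in\mathcal D_a$, define
\begin{equation}\label{eq:V}
V_{a,w}(x)\coloneqq D\Phi_a(x)^{-1}\big(F(\Phi_a(x))+G(\Phi_a(x))w\big).
\end{equation}
Since $G$ is $C^1$, the map $(x,a,w)\mapsto V_{a,w}(x)$ is continuous and has an open domain. Note that $V_{0,w}=F+Gw$.

\begin{lemma}\label{lem:exp}
Fix $(a,w)$ and a compact set $\mathcal K\subset\mathcal D_a$. There is $R^*$ such that, as $\tau\to0$,
\[
x^+=x^-+\tau V_{a,w}(x^-)+o(\tau),
\]
uniformly over trials with $x^-\in\mathcal K$ and $R\ge R^*$ that raise no alarm.
\end{lemma}
\begin{proof}
The integral curves of $Ga$ that start in $\mathcal K$ fill a compact set in unit time. Let $R^*$ be the maximum of $\|v\|+1$ on this set. On a compact neighborhood of the set, $F$ is bounded and $G$ is Lipschitz. By Gronwall's inequality, the solution of $y'=G(y)a+\tau^2F(y)$ stays within $O(\tau^2)$ of the integral curve from $x^-$. For small $\tau$, the pulse is therefore not cut short, and it ends at $\Phi_a(x^-)+O(\tau^2)$.

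By uniform continuity of $F+Gw$ on compact sets, the hold ends at
\[
z=\Phi_a(x^-)+\tau(F+Gw)(\Phi_a(x^-))+o(\tau).
\]
For small $\tau$, this point lies in a fixed compact neighborhood of $\Phi_a(\mathcal K)$ in $\mathcal D_{-a}$. The same Gronwall estimate gives $x^+=\Phi_{-a}(z)+O(\tau^2)$. The claim follows by expanding $\Phi_{-a}$ at $\Phi_a(x^-)$, where its derivative is $D\Phi_a(x^-)^{-1}$.
\end{proof}

\section{Control Design and Safety Guarantees}\label{sec:design}

Section~\ref{sec:alg} gives the algorithm and the main theorem. Section~\ref{sec:recover} recovers the guarantee of \cite{VDT}, and Section~\ref{sec:mech} treats underactuated mechanical systems.

\subsection{Learning from Trials}\label{sec:alg}

Let $B:\mathcal X\to\mathbb R$ be a known $C^1$ function, and put $\Omega_b\coloneqq\{x\in\mathcal X:B(x)<b\}$.

\begin{definition}
A level $b$ is \emph{admissible} if $\Omega_b$ has compact closure in $\mathcal X$ and, for each $x\in\partial\Omega_b$, there is a pair $(a,w)$ with
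\begin{equation}\label{eq:P}
x\in\mathcal D_a\quad\text{and}\quad\nabla B(x)^\top V_{a,w}(x)<0 .
\end{equation}
\end{definition}

With $a=0$, this is the usual strict barrier condition on the boundary. With $a\ne0$, the state may leave $\Omega_b$ during a trial, so the closure of $\Omega_b$ need not be controlled invariant. The controller is not told which pairs satisfy \eqref{eq:P}.

Choose $b_1\ge B(x(0))$ and $\eta\in(0,1]$. Choose also a sequence $(a_j,w_j)_{j\ge1}$ that is dense in $\mathbb R^{2m}$ and satisfies $\|a_j\|,\|w_j\|\le j$. The algorithm works in stages. Stage $k$ has a level $b_k$, uses the first $k$ pairs, and sets
\begin{equation}\label{eq:par}
\begin{aligned}
\eta_k&\coloneqq2^{-k-1}\eta, &
\mathcal S_k&\coloneqq\{x\in\mathcal X:B(x)\le b_k+\eta_k\}, &
R_k&\coloneqq k+\max_{\mathcal S_k}\|v\|,\\
L_k&\coloneqq(2+R_k)^k, &
M_k&\coloneqq5kL_ke^{kL_k}, &
\epsilon_k&\coloneqq\eta_k/(kM_k).
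\end{aligned}
\end{equation}
It then picks $\delta_k\in(0,\eta_k]$ such that
\begin{equation}\label{eq:delta}
x\in\mathcal S_k,\ \|x'-x\|\le\delta_k
\quad\Longrightarrow\quad
x'\in\mathcal X,\ |B(x')-B(x)|\le\epsilon_k,
\end{equation}
and sets $\tau_k\coloneqq\delta_k/M_k$. These choices are possible whenever $\mathcal S_k$ is compact, and they do not involve $f$ or $g$.

A trial of stage $k$ is a \emph{success} if $B(x^+)\le B(x^-)-\tau_k/k$, and a \emph{failure} otherwise. Algorithm~\ref{alg} repeats a pair until it fails, and then moves to the next one.

\begin{algorithm}[ht]
\caption{$\mathsf{PulseSafety}(B,b_1,\eta)$}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State Compute $\tau_k,\delta_k,R_k$ and set $j\gets1$
\Repeat
\State If $B(x)<b_k$, apply $u_{\rm n}(x)$ until $B(x)=b_k$
\State Run a trial with $(a_j,w_j)$ and $\tau_k,\delta_k,R_k$
\State If it is a failure, set $j\gets(j\bmod k)+1$
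\Until{the trial raised an alarm or $B(x^+)>b_k+\eta_k$}
\State $b_{k+1}\gets\max\{b_k+2\eta_k,\,B(x^+)\}$
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{run} is a sequence of trials in one stage, each starting where the previous one ended. Failures may recur forever, because the useful pair changes with the state. The next lemma shows that the successes compensate for them.

\begin{lemma}\label{lem:run}
Consider a run through the states $x^0,\dots,x^N$. The index is kept after a success and advanced cyclically in $\{1,\dots,k\}$ after a failure. Let $\delta,\epsilon,\gamma,\rho>0$ be such that:
\begin{enumerate}
\item[(i)] each trial displaces the state by at most $\delta$ and raises $B$ by at most $\epsilon$, and each success lowers $B$ by at least $\gamma$;
\item[(ii)] for each $i<N$ there is an index $j(i)\le k$ such that every trial of the run that uses $j(i)$ and starts in $\bar{\mathcal B}(x^i,\rho)$ is a success;
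\item[(iii)] $k(\epsilon+\gamma)\le\rho\gamma/\delta$.
\end{enumerate}
Then $B(x^N)\le B(x^0)+k\epsilon$.
\end{lemma}
\begin{proof}
Cut the run into blocks after every $k$th failure. A complete block contains exactly one failure of each index. If the block starts at $x^i$, then by (ii) its failure with index $j(i)$ starts farther than $\rho$ from $x^i$. The block thus has more than $\rho/\delta$ trials, and more than $\rho/\delta-k$ successes. It changes $B$ by at most
\[
k\epsilon-(\rho/\delta-k)\gamma\le0 .
\]
The remaining incomplete block has fewer than $k$ failures, so it raises $B$ by at most $k\epsilon$.
\end{proof}

We say that the dynamics have \emph{polynomial growth} if $\|f\|$, $\|g\|$, and $\|Dg\|$ are bounded by some polynomial in $\|v\|$ for $q$ in the convex hull of $\mathcal C$. Neither the polynomial nor its degree has to be known. We can now state the main result.

\begin{theorem}\label{th:main}
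Let $\mathcal C$ be compact and $x(0)\in\mathcal X$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The dynamics have polynomial growth, and every level $b\ge b_1+\eta$ is admissible.
\item[(b)] The level $b_1+\eta$ is admissible, and each $L_k$ in \eqref{eq:par} is replaced by a number known to be valid for $R_k$.
\item[(c)] The level $b_1+\eta$ is admissible with $a=0$ in \eqref{eq:P}, and the pairs $(a_j,w_j)$ are chosen instead as a dense subset of $\{0\}\times\mathbb R^m$.
\end{enumerate}
Then Algorithm~\ref{alg} solves Problem~\ref{prob}. It uses finitely many stages, performs finitely many trials on each bounded time interval, and starts no trial in $\Omega_{b_1}$.
\end{theorem}
\begin{proof}
\emph{Step 1: levels and alarms.}
Suppose that $\mathcal S_k$ is compact. Stage $k$ begins with $B\le b_k$, and each of its trials starts with $b_k\le B\le b_k+\eta_k$. By \eqref{eq:delta} and the alarm rules, the state stays in a compact subset of $\mathcal X$ during the stage. The input is bounded during the stage as well.

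Suppose that the last trial of the stage raises no alarm, or has $a=0$. Then $\|x^+-x^-\|\le\delta_k$, so $B(x^+)\le b_k+\eta_k+\epsilon_k\le b_k+2\eta_k$. Hence $b_{k+1}=b_k+2\eta_k$, that is,
\begin{equation}\label{eq:inv}
b_{k+1}+4\eta_{k+1}=b_k+4\eta_k .
\end{equation}
In general, $b_k+4\eta_k$ is nondecreasing in $k$, and its first value is $b_1+\eta$.

In case (a), all sets $\mathcal S_k$ are compact. There are constants $c,d$ such that $c(2+R)^d$ is valid for every $R\ge0$. Thus $L_k$ is valid for $R_k$ for all large $k$, whatever the values of $R_k$. By Lemma~\ref{lem:return}, these stages have no alarms.

In case (b), Lemma~\ref{lem:return} and induction show that no stage has an alarm and that $b_k+4\eta_k=b_1+\eta$. In particular, each $\mathcal S_k$ lies in $\Omega_{b_1+\eta}$ and is compact.

In case (c), \eqref{eq:inv} always holds, so the sets $\mathcal S_k$ are again compact. Each trial stays within $\delta_k$ of its starting state. By \eqref{eq:delta}, the whole trajectory lies in $\Omega_{b_1+\eta}$, where $\|F\|,\|G\|\le c$ for some $c$. Once $L_k\ge c$, a trial moves the state by at most $2kc\tau_k<\delta_k$ and raises no alarm.

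Assume now, for a contradiction, that there are infinitely many stages. In all three cases, there are $k_0$ and an admissible level $b^*$ such that every stage $k\ge k_0$ has no alarm and satisfies $b_k+4\eta_k=b^*$.

\emph{Step 2: successful pairs.}
Let $\mathcal Z$ be the closure of the set of starting states of the trials in stages $k\ge k_0$. It is a compact subset of the closure of $\Omega_{b^*}$. Put
\[
\mathcal Z^*\coloneqq\mathcal Z\cap\{B=b^*\}\subset\partial\Omega_{b^*}.
\]
Let $x\in\mathcal Z^*$. By \eqref{eq:P}, density, and continuity, there are an index $j_x$ and a radius $\rho_x>0$ such that $\bar{\mathcal B}(x,2\rho_x)\subset\mathcal X$ and the pair with index $j_x$ satisfies \eqref{eq:P} throughout this ball. Select finitely many balls $\mathcal B(x,\rho_x)$ that cover $\mathcal Z^*$, and let $\rho$ be their smallest radius. The compact sets $\mathcal Z\cap\{B\ge b_k\}$ decrease to $\mathcal Z^*$. For large $k$, every trial of stage $k$ therefore starts in a selected ball.

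Since $R_k\to\infty$ and $\tau_k\to0$, Lemma~\ref{lem:exp} applies on each of the finitely many doubled balls. As $B$ is $C^1$, there is $c_0>0$ such that, for large $k$, a trial with index $j_x$ from a selected $\bar{\mathcal B}(x,2\rho_x)$ satisfies
\[
B(x^+)\le B(x^-)-c_0\tau_k .
\]
If $k$ also exceeds $1/c_0$ and all selected indices, condition (ii) of Lemma~\ref{lem:run} holds for every run of stage $k$.

\emph{Step 3: a late stage cannot end.}
Condition (i) of Lemma~\ref{lem:run} holds with $\delta=\delta_k$, $\epsilon=\epsilon_k$, and $\gamma=\tau_k/k$. Moreover,
\[
k(\epsilon+\gamma)=\frac{\eta_k+\delta_k}{M_k}\le\frac{2\eta_k}{M_k},
\qquad
\frac{\rho\gamma}{\delta}=\frac{\rho}{kM_k}.
\]
Since $k\eta_k\to0$, condition (iii) holds for large $k$. The last maximal run of stage $k$ starts with $B=b_k$. By Lemma~\ref{lem:run}, it ends with $B\le b_k+k\epsilon_k\le b_k+\eta_k$. There is no alarm either, so the stage does not end. This is a contradiction.

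Hence there is a last stage $k^*$. All its trials are completed, and each lasts at least $\tau_{k^*}$, so they cannot accumulate in finite time. By Step 1, the state stays in a compact subset of $\mathcal X$ and the input is bounded. The solution therefore exists for all $t\ge0$. Finally, every trial starts with $B\ge b_k\ge b_1$.
\end{proof}

\subsection{Safety without an Estimate of $g$}\label{sec:recover}

The design in \cite{VDT} uses the velocity reference
\[
v_{\rm r}(q)=-\kappa\,\sigma(h(q))\,\beta'(h(q))\nabla h(q).
\]
Here $\kappa>0$, the function $\sigma$ is continuous with $\sigma(0)=1$, and $\beta$ is $C^1$ on $(0,\infty)$ with $\beta(s)\to\infty$ as $s\to0$. The velocity barrier $h_v$ is a $C^1$ function on $\mathcal X$ that depends only on $e\coloneqq v-v_{\rm r}(q)$. It is positive exactly when $\|e\|<\bar e$, and $h_v(x(0))>0$.

The hypotheses of \cite[Thm.~2]{VDT} require that, on a layer $\{0<h_v\le\mu\}$, the estimates $\hat g$ used there satisfy
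\[
\inf\|\hat g^\top\nabla_vh_v\|>\sup\|\hat g-g\|\,\sup\|\nabla_vh_v\| .
\]
If even one estimate does so, then $\|g^\top\nabla_vh_v\|$ has a positive lower bound on the layer. By continuity,
\begin{equation}\label{eq:old}
g(x)^\top\nabla_vh_v(x)\ne0
\quad\text{for all }x\in\mathcal X\text{ with }\|e\|=\bar e .
\end{equation}
At these points $\nabla_vh_v$ is parallel to $e$, which takes every direction. If $g=g(q)$, then \eqref{eq:old} forces $g$ to have rank $n$.

\begin{corollary}\label{cor:VDT}
Let Assumption~\ref{as:set} and \eqref{eq:old} hold. Then Algorithm~\ref{alg}, with the pairs of case (c), solves Problem~\ref{prob} for a choice of $B,b_1,\eta$ that does not depend on $f$ or $g$.
\end{corollary}
\begin{proof}
The function $\beta'$ is unbounded below near $0$. We can thus pick $0<c<\min\{\nu_h,h(q(0))\}$ with $-\kappa\sigma(c)\beta'(c)\varepsilon_h>\bar e$. Then
\begin{equation}\label{eq:hc}
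\dot h=\nabla h^\top(v_{\rm r}+e)>0\quad\text{whenever }h=c\text{ and }h_v>0 .
\end{equation}
Set
\[
B\coloneqq\big(\max\{1/h-1/c,0\}\big)^2-h_v,\qquad
\eta\coloneqq\min\{1,h_v(x(0))\},\qquad b_1\coloneqq-\eta .
\]
Since $h_v$ is bounded above and is positive only for $\|e\|<\bar e$, the set $\Omega_0$ has compact closure in $\mathcal X$.

Step 1 of the preceding proof does not use \eqref{eq:P}, and it shows that $B<0$ along the trajectory. Hence $h_v>0$, and then $h>c$ by \eqref{eq:hc}. The rest of that proof uses \eqref{eq:P} only on $\mathcal Z^*$. At points of this set, $h\ge c$ and $\|e\|=\bar e$. Thus $G^\top\nabla B=-g^\top\nabla_vh_v\ne0$, and \eqref{eq:P} holds with $a=0$ and a suitable $w$.
\end{proof}

The conclusion of \cite[Thm.~2]{VDT} is thus obtained without an estimate of $g$, Lipschitz constants, or acceleration data.

\subsection{Underactuated Mechanical Systems}\label{sec:mech}

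Under Assumption~\ref{as:mech}, we have $\Phi_a(q,v)=(q,v+g(q)a)$ on all of $\mathbb R^{2n}$. Formula \eqref{eq:V} becomes
\begin{equation}\label{eq:Vm}
V_{a,w}(q,v)=
\begin{bmatrix}
v+g(q)a\\
f(q,v+g(q)a)+g(q)w-Dg(q)[v+g(q)a]\,a
\end{bmatrix}.
\end{equation}
For large $a$, the leading term of the second row is
\[
Q(q,a)\coloneqq f_\infty(q,g(q)a)-Dg(q)[g(q)a]\,a .
\]
When $f_\infty$ consists of the Coriolis and centrifugal terms, $-2Q(\cdot,a)$ is the symmetric product of the vector field $ga$ with itself.

\begin{definition}
The \emph{spanning condition} holds at $q$ if, for each $\lambda\ne0$ with $g(q)^\top\lambda=0$, there is $a\in\mathbb R^m$ with $\lambda^\top Q(q,a)<0$.
\end{definition}

Equivalently, the convex cone generated by the range of $g(q)$ and the vectors $Q(q,a)$ is $\mathbb R^n$. The condition holds trivially when $g(q)$ has rank $n$.

Choose a $C^1$ vector field $\xi$ with $\|\xi-\nabla h\|<\varepsilon_h$ on $\mathcal C$. If $h$ is $C^2$, take $\xi=\nabla h$. Define the reciprocal barrier
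\begin{equation}\label{eq:B}
B(q,v)\coloneqq\frac1{h(q)}+\frac12\|v-\xi(q)\|^2 .
\end{equation}

\begin{theorem}\label{th:mech}
Let Assumption~\ref{as:set} hold and let $x(0)\in\mathcal X$. Run Algorithm~\ref{alg} with \eqref{eq:B}, $\eta=1$, and any $b_1\ge\max\{1/\nu_h,B(x(0))\}$. This controller solves Problem~\ref{prob} for every system that satisfies Assumption~\ref{as:mech} and the spanning condition on $\{h>0\}$.
\end{theorem}
\begin{proof}
We verify case (a) of Theorem~\ref{th:main}. Assumption~\ref{as:mech} implies polynomial growth, and all sublevel sets of \eqref{eq:B} are compact. Let $B(x)\ge b_1$ and put $\lambda\coloneqq\nabla_vB(x)=v-\xi(q)$. We check \eqref{eq:P} in three cases.

If $\lambda=0$, then $B(x)=1/h(q)$, so $h(q)\le\nu_h$. Hence
\[
\nabla h^\top\xi\ge\|\nabla h\|\big(\|\nabla h\|-\|\xi-\nabla h\|\big)>0,
\]
and $\nabla B^\top V_{0,0}=-\nabla h^\top\xi/h^2<0$.

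If $g(q)^\top\lambda\ne0$, take $a=0$ and $w=-s\,g(q)^\top\lambda$ with $s$ large.

Otherwise, the spanning condition gives $a$ with $\lambda^\top Q(q,a)<0$. By \eqref{eq:Vm} and Assumption~\ref{as:mech},
\[
\lim_{s\to\infty}s^{-2}\,\nabla B(x)^\top V_{sa,0}(x)=\lambda^\top Q(q,a)<0 .
\]
The pair $(sa,0)$ thus satisfies \eqref{eq:P} for large $s$.
\end{proof}

\begin{remark}
The sets $\Omega_{b_1}$ exhaust $\mathcal X$ as $b_1$ grows. The designer can therefore ensure that no intervention starts in a prescribed compact subset of $\mathcal X$. On the other hand, the parameters \eqref{eq:par} are chosen for generality, and they produce very large and very short pulses. Section~\ref{sec:effort} examines how much effort is really needed.
\end{remark}

\section{Limits Imposed by Underactuation}\label{sec:limits}

\subsection{Failure of the Spanning Condition}

We show that the spanning condition cannot be relaxed robustly, even with a known model. If $g(q^*)$ has rank $m$, then near $q^*$ the orthogonal projector
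\[
\Pi\coloneqq I-g(g^\top g)^{-1}g^\top
\]
onto $\ker g^\top$ is a $C^1$ function of $q$.

\begin{theorem}\label{th:conv}
Let Assumption~\ref{as:mech} hold.
\begin{enumerate}
\item[(i)] Suppose that the spanning condition holds on a compact set $\mathcal Q$. Then it persists under all perturbations that change $g$ and $Dg$ on $\mathcal Q$, and $f_\infty$ on $\mathcal Q\times\{\|v\|=1\}$, by sufficiently little in the supremum norm.
\item[(ii)] Suppose that $g(q^*)$ has rank $m$ and the condition fails at $q^*$. Let $\lambda\ne0$ satisfy $g(q^*)^\top\lambda=0$ and $\lambda^\top Q(q^*,\cdot)\ge0$. For any $\epsilon>0$, replace $g$ by
\[
g_\epsilon(q)\coloneqq g(q)-\epsilon\lambda(q-q^*)^\top g(q^*).
\]
Then there are $r>0$ and $v_0$ such that no locally integrable input yields a solution from $(q^*,v_0)$ with $\|q(t)-q^*\|\le r$ for all $t\ge0$. If $\lambda^\top Q(q^*,a)>0$ for all $a\ne0$, this also holds with $\epsilon=0$.
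\end{enumerate}
\end{theorem}
\begin{proof}
(i) The condition holds on $\mathcal Q$ exactly when the continuous function
\[
\|g(q)^\top\lambda\|+\max_{\|a\|\le1}\big(-\lambda^\top Q(q,a)\big)
\]
is positive on the compact set $\mathcal Q\times\{\|\lambda\|=1\}$. Small perturbations of the stated kind change this function uniformly little.

(ii) The perturbation leaves $g(q^*)$ unchanged and adds $\epsilon\|g(q^*)a\|^2\lambda$ to $Q(q^*,a)$. It therefore suffices to treat the case where $\epsilon=0$ and $\lambda^\top Q(q^*,a)>0$ for $a\ne0$. For $K\ge0$, put
\begin{equation}\label{eq:y}
\Lambda(q)\coloneqq\Pi(q)\big(\lambda+K(q-q^*)\big),\qquad y\coloneqq\Lambda(q)^\top v .
\end{equation}
Since $\Lambda^\top g=0$, the input does not appear in
\begin{equation}\label{eq:ydot}
\dot y=v^\top D\Lambda(q)[v]+\Lambda(q)^\top f(q,v).
\end{equation}
Let $P(q,v)$ be the right side with $f_\infty$ in place of $f$. It is continuous and positively homogeneous of degree two in $v$, and
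\[
P(q^*,v)=P_0(v)+K\|\Pi(q^*)v\|^2,
\]
where $P_0$ does not depend on $K$.

For $v=g(q^*)a$, differentiate the identity $\Lambda(q)^\top g(q)a=0$ at $q^*$ in the direction $v$. This gives $v^\top D\Lambda(q^*)[v]=-\lambda^\top Dg(q^*)[v]a$, so $P_0(v)=\lambda^\top Q(q^*,a)$. Thus $P_0$ is positive on the nonzero vectors of $\ker\Pi(q^*)$. As in Finsler's lemma, $\|\Pi(q^*)v\|$ has a positive lower bound on the compact set of unit vectors with $P_0(v)\le0$. For large $K$, it follows that $P(q^*,v)>0$ for all unit vectors $v$.

Fix such a $K$. By continuity and homogeneity, there are $r,c_1>0$ with $P(q,v)\ge2c_1\|v\|^2$ for $q\in\bar{\mathcal B}(q^*,r)$. Since $f-f_\infty=o(\|v\|^2)$ and $\Lambda$ is bounded on this ball, there are $c_2,c_3>0$ such that
\[
\dot y\ge c_1\|v\|^2-c_2\ge c_3y^2-c_2
\]
while $q$ stays in the ball. Take $v_0=s\lambda$ with $s$ so large that $y(0)>\sqrt{c_2/c_3}$. Along a solution that stayed in the ball for all $t\ge0$, the quantity $y$ would blow up in finite time, which is impossible.
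\end{proof}

Part (ii) concerns small safe sets. It does not exclude safety in a particular larger set, or for a particular borderline system.

The spanning condition also limits the number of degrees of freedom that $m$ inputs can protect.

\begin{corollary}\label{cor:count}
Let Assumption~\ref{as:mech} hold with $f_\infty$ a quadratic polynomial in $v$. If the spanning condition holds at some point, then $n\le m(m+3)/2-1$. Conversely, if $m<n\le m(m+3)/2-1$, there is a matrix $g(q)$ of rank $m$ for which the condition holds everywhere, for every drift with $f_\infty=0$.
\end{corollary}
\begin{proof}
Consider the linear map $\lambda\mapsto\lambda^\top Q(q,\cdot)$ from $\ker g(q)^\top$ to the quadratic forms on $\mathbb R^m$. Under the spanning condition, it is injective and its range does not contain $\|a\|^2$. Hence $n-m\le m(m+1)/2-1$.

Conversely, choose linearly independent, symmetric, traceless $m\times m$ matrices $A_1,\dots,A_{n-m}$. Let $\bar q$ consist of the first $m$ coordinates of $q$, and define
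\[
g(q)a\coloneqq(a,\ \bar q^\top A_1a,\ \dots,\ \bar q^\top A_{n-m}a).
\]
A nonzero $\lambda\in\ker g(q)^\top$ has $\lambda_{m+i}\ne0$ for some $i$. The form $\lambda^\top Q(q,a)=-a^\top\big(\sum_i\lambda_{m+i}A_i\big)a$ is then nonzero and traceless, so it takes negative values.
\end{proof}

\subsection{Optimal Order of the Control Effort}\label{sec:effort}

Let the safe set be $\bar{\mathcal B}(q^*,r)$, and let $x(0)=(q^*,v_0)$ with $v_0\ne0$ fixed. As $r\to0$, a double integrator needs inputs of order $r^{-1}$. We show that the order becomes $r^{-2}$ when $v_0$ is not an actuated direction.

For the upper bound we use one stage of our switching rule, with the sinusoidal inputs of vibrational control \cite{Bullo} as trials. Fix an integer $k$ and put
\[
p\coloneqq\frac{q-q^*}{r},\quad
b\coloneqq\|v_0\|^2,\quad
B\coloneqq8b\|p\|^2+\|v+p\|^2,\quad
\tau\coloneqq\frac{\sqrt r}{k^2}.
\]
A trial with index $j\le k$ now lasts $r\tau$ and, with $t$ measured from its start, applies
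\begin{equation}\label{eq:sin}
u=r^{-1}w_j+r^{-1/2}\dot\psi(t)\,a_j,\qquad
\psi(t)\coloneqq\sqrt2\sin\frac{2\pi t}{r\tau}.
\end{equation}
It is a success if $B$ falls by at least $\tau/k$, and the index is updated as before. If a trial ends with $B<b$, we apply $u=0$ until $B=b$. There are no alarms. This rule does not use $f$ or $g$.

\begin{theorem}\label{th:effort}
Let Assumption~\ref{as:mech} hold, let $g(q^*)$ have rank $m<n$, and let $v_0$ lie outside its range.
\begin{enumerate}
\item[(i)] There is $c>0$ such that, for all small $r$, every solution from $(q^*,v_0)$ that stays in the ball for all $t\ge0$ satisfies $\sup\|v\|\ge cr^{-1/2}$ and $\operatorname{ess\,sup}\|u\|\ge cr^{-2}$.
\item[(ii)] Suppose also that $f_\infty$ is even in $v$ and the spanning condition holds at $q^*$. For every sufficiently large $k$ there is $c'$ such that, for all small $r$, the rule above keeps $\|q-q^*\|\le3r/4$, $\|v\|\le c'r^{-1/2}$, and $\|u\|\le c'r^{-2}$ for all $t\ge0$.
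\end{enumerate}
The constants and the thresholds for $k$ and $r$ depend on the system and on $v_0$.
\end{theorem}
\begin{proof}
(i) Let $\lambda$ be the unit vector along $\Pi(q^*)v_0$, and put $\nu\coloneqq\lambda^\top v_0>0$. Define $y$ by \eqref{eq:y} with $K=0$, so that $y(0)=\nu$. By \eqref{eq:ydot}, there is $c_1$, independent of small $r$, with
\[
|\dot y|\le c_1(1+\|v\|^2),\qquad |y-\lambda^\top v|\le c_1r\|v\| .
\]
Put $T\coloneqq4r/\nu$ and $\bar v\coloneqq\max_{[0,T]}\|v\|$. Since $\int_0^T\lambda^\top v\,dt\le r$, we have $\lambda^\top v\le\nu/4$ at some time in $[0,T]$. Hence
\[
3\nu/4\le c_1T(1+\bar v^2)+c_1r\bar v,
\]
which gives $\bar v\ge c_2r^{-1/2}$ for some $c_2>0$ and all small $r$.

In particular, $\theta\coloneqq4r/\bar v\le T/2$ for small $r$. Choose $t_1,t_2\in[0,T]$ with $\|v(t_1)\|=\bar v$ and $|t_2-t_1|=\theta$. Let $A$ and $U$ be the essential suprema of $\|\dot v\|$ and $\|u\|$ on $[0,T]$. Taylor's formula gives
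\[
2r\ge\|q(t_2)-q(t_1)\|\ge4r-A\theta^2/2,
\]
so $A\ge\bar v^2/(4r)$. The dynamics give $A\le c_3(1+\bar v^2+U)$. For small $r$, we conclude that $U\ge\bar v^2/(8c_3r)\ge c_2^2r^{-2}/(8c_3)$.

(ii) Write $z\coloneqq(p,v)$, $g^*\coloneqq g(q^*)$, and
\[
W_j(z)\coloneqq\big(v,\ g^*w_j+Q(q^*,a_j)\big).
\]
At each point of the compact set $\{b\le B\le2b\}$, some $j$ satisfies $\nabla_zB^\top W_j<0$. Indeed, if $v+p=0$, this quantity equals $-16b\|p\|^2<0$. Otherwise the claim follows from the spanning condition, scaling, and density. By compactness, there are $J$ and $\rho,c_0>0$, independent of $k$ and $r$, such that each point of this set has an index $j\le J$ with $\nabla_zB^\top W_j\le-c_0$ on the closed $\rho$-ball about it. Fix $k>\max\{J,1/c_0,6\|g^*\|\}$.

Consider a trial with pair $(a,w)$ that starts with $B\le2b$, so that $\|p^-\|\le1/2$. The estimates below hold as $r\to0$, uniformly over such trials. The variable
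\[
\zeta\coloneqq v-r^{-1/2}\psi\,g(q)a
\]
equals $v$ at both ends of the trial, and
\begin{equation}\label{eq:zeta}
r\dot p=\zeta+r^{-1/2}\psi\,g(q)a,\qquad
r\dot\zeta=rf(q,v)+g(q)w-\psi\,Dg(q)[\sqrt r\,v]\,a .
\end{equation}
As long as $\|p\|\le1$ and $\|\zeta-v^-\|\le1$, we have $\sqrt r\,v=\psi g^*a+o(1)$. Assumption~\ref{as:mech} and evenness then give
\[
r\dot\zeta=g^*w+\psi^2Q(q^*,a)+o(1).
\]
Integrating over at most $r\tau$ time units yields, for small $r$,
\[
\|\zeta-v^-\|=O(\tau),\qquad
\|p-p^-\|\le\sqrt2\,\|g^*\|/k+o(1)<1/4 .
\]
The two provisional bounds are therefore never reached, and the estimates hold throughout the trial.

The means of $\psi$ and $\psi^2$ are $0$ and $1$. Since $g(q)-g^*=O(r)$, the oscillating term in the first equation of \eqref{eq:zeta} contributes $O(\tau\sqrt r)$ to $p^+-p^-$. For a trial with index $j$, we obtain
\[
z^+=z^-+\tau W_j(z^-)+o(\tau).
\]
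Now apply Lemma~\ref{lem:run} in the coordinates $z$, with $\gamma=\tau/k$ and $\delta=\epsilon=c_4\tau$ for a suitable $c_4$ independent of $r$. For small $r$, its three conditions hold for every run whose trials start in $\{b\le B\le2b\}$, and $kc_4\tau\le b$. Each maximal run starts with $B=b$. By induction on its length, all its trials end with $B\le b+kc_4\tau\le2b$. Between runs, $B\le b$.

Thus $\|p\|\le3/4$ at all times. The bound on $v$ follows from the definition of $\zeta$, and the bound on $u$ from \eqref{eq:sin}.
\end{proof}

\section{Example}\label{sec:ex}

We check the hypotheses analytically for the planar vehicle simulated in \cite[Sec.~VI]{VDT}. It has $q=(p_x,p_y,\phi)$, $u\in\mathbb R^2$, and
\begin{align*}
\mathsf m\ddot p_x&=-d_v\dot p_x-(u_1+u_2)\sin\phi,\\
\mathsf m\ddot p_y&=-\mathsf m\mathsf g-d_v\dot p_y+(u_1+u_2)\cos\phi,\\
2\mathsf I\ddot\phi&=-d_\phi\dot\phi+l(u_2-u_1).
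\end{align*}
Assumption~\ref{as:mech} holds with $f_\infty=0$. The input matrix has rank two, so \eqref{eq:old} fails. The kernel of $g^\top$ is spanned by $\lambda=(\cos\phi,\sin\phi,0)$, and direct computation gives
\[
Q(q,a)=\frac{l\,(a_2^2-a_1^2)}{2\mathsf I\mathsf m}\,\lambda .
\]
The coefficient takes both signs, so the spanning condition holds everywhere.

The constraint in \cite{VDT} is $p_x^2+p_y^2<0.36$. Given any initial state that satisfies it, take
\[
h(q)=0.36-p_x^2-p_y^2-c\phi^2,
\]
with $c>0$ so small that $h(q(0))>0$. Assumption~\ref{as:set} holds, and Theorem~\ref{th:mech} gives safety with bounded signals. The same controller works for all positive values of the physical parameters. It also works after an unknown invertible constant mixing of the two inputs, and after the addition of any continuous state-dependent force of size $o(\|v\|^2)$. As in the model of \cite{VDT}, the thrusts may take either sign.

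\section{Conclusion and Future Work}\label{sec:concl}

Reversible pulses allow a second-order system to be kept safe without an estimate of its input matrix. For systems of mechanical type, they replace full actuation by a spanning condition. For injective input matrices, that condition cannot be relaxed robustly if all small safe sets are to be allowed. Measurement noise, actuator limits, and an exact criterion for a fixed safe set remain open.

\end{document}
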